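# A Short Proof of the Equivalence Theorem for Plausibility-Feasibility-Utility Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential decision problem can be evaluated by folding back a decision tree or by eliminating variables from a combination of local functions. Pralet, Verfaillie, and Schiex showed that the two methods agree throughout their algebraic Plausibility-Feasibility-Utility (PFU) framework. This article gives a short, self-contained proof in two steps: (1) we attach a weight to each node of the tree; (2) we show by induction that the operational value of a feasible node is its weight times its semantic value. No calculus of conditional plausibilities is needed. The same induction gives every policy the same value under both methods, so the optimal policies coincide. Under the stricter requirement that a policy be optimal at every node, they need not coincide, and we determine the structures for which they do.

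## 1. Introduction

Influence diagrams, quantified boolean formulas, stochastic constraint networks, and finite horizon Markov decision processes all describe sequences of choices and observations. The PFU framework of Pralet, Verfaillie, and Schiex (2007), hereafter PVS, treats them together. It offers two answers to a query:

1. the *semantic answer* is the value of a decision tree whose arcs carry conditional plausibilities and feasibilities;
2. the *operational answer* is the result of a sequence of variable eliminations, with no conditioning.

The main theorem of PVS, their Theorem 2, states that over a conditionable plausibility structure the two answers are equal and have the same optimal policies. Its proof develops conditional distributions and their chain rule, identifies several forms of conditioning with one another, and rewrites both answers into a common expression.

Much of that work goes into proving that two quotients are equal, which is delicate because plausibilities cannot always be cancelled. We avoid it by never comparing two quotients. Each quotient is simply multiplied by its own denominator.

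The ingredients have precedents:

- Jensen, Jensen, and Dittmer (1994) derive the case of probabilistic influence diagrams from the chain rule. Their correctness proof for junction trees is the closest argument to ours. It is an induction on marginal potentials, with one case for each type of variable. It uses a probabilistic form of our Lemma 1(a), stated without proof.
- Shenoy (1995) evaluates decision trees by weighting utilities with path probabilities.
- Summing out unobserved childless vertices is the barren node removal of Shachter (1986). PVS also use it in proving their Proposition 8.
- Garcia and Sabbadin (2008) evaluate possibilistic influence diagrams, and Wilson and Marinescu (2020) justify variable elimination for partially ordered utilities.

The PFU framework is also developed by Pralet (2006). Our comparisons are with the journal proof, the only proof of the general theorem that we have examined. We assume no result from any of these works.

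#### Article Outline

Sections 2 and 3 recall the definitions. Section 4 states the results, and Section 5 compares the proof with the original. Appendix A relates our notation to that of PVS, and Appendix B contains the proofs.

## 2. Background Notations and Definitions

Variables have finite nonempty domains. We write $dom(S)$ for the set of assignments of a set $S$ of variables, $A.a$ for the concatenation of two assignments, and $\sum_S$ or $\bigvee_S$ for elimination over $dom(S)$.

### 2.1 Algebraic Structures

**Definition 1.** A *plausibility structure* is a commutative semiring $E_p$ with a partial order $\preceq$ for which $0$ is least and both operations are monotonic. It is *conditionable* if:

- (C1) when $p\preceq p'$ and $p'\neq0$, the set $\{r : p=rp'\}$ has a greatest element, which is $\preceq 1$;
- (C2) when $p\prec p'$, exactly one $r$ satisfies $p=rp'$;
- (C3) when $p\prec p'$, exactly one $r$ satisfies $p'=r+p$.

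We fix a conditionable structure with $0\neq1$. (If $0=1$, there is only one plausibility and one utility.) Since $0$ is least, each term of a sum is $\preceq$ that sum.

Let $p/p'$ be the greatest element in (C1), and put $0/0=0$. Then

$$(p/p')\,p'=p\quad\text{whenever } p\preceq p',\qquad\text{and}\qquad 0/p'=0. \tag{1}$$

The second identity follows from (C2). Our proof of the equivalence uses conditionability only through Equation 1.

**Definition 2.** An *expected utility structure* is a commutative monoid $(E_u,\oplus,0_u)$ with an action of $E_p$ such that

$$p\cdot(u\oplus v)=p\cdot u\oplus p\cdot v,\qquad (p+p')\cdot u=p\cdot u\oplus p'\cdot u,$$
$$p\cdot(p'\cdot u)=(pp')\cdot u,\qquad 1\cdot u=u,\qquad 0\cdot u=0_u.$$

The set $E_u$ is ordered, and $\oplus$ and the maps $u\mapsto p\cdot u$ are monotonic. As in the theorem of PVS, this order is total.

A monotonic map of a totally ordered set preserves minima and maxima. Hence, for every nonempty finite family $(u_j)$,

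$$\operatorname*{op}_j\,(p\cdot u_j)=p\cdot\operatorname*{op}_j u_j\qquad\text{for }\operatorname{op}\in\{\min,\max,\oplus\}. \tag{2}$$

An extra element $\Diamond$, the *unfeasible value*, is declared an identity for all three operators.

### 2.2 Networks

**Definition 3.** A *PFU network* has a finite set $V$ of variables, divided into decision variables $V_D$ and environment variables $V_E$. These two sets are partitioned into *components*, which are the vertices of a directed acyclic graph. The network specifies:

- for each environment component $c$, an $E_p$-valued function $P_c$ with $\sum_cP_c=1$;
- for each decision component $c$, a $\{t,f\}$-valued function $F_c$ with $\bigvee_cF_c=t$;
- a utility function $U:dom(V)\to E_u$.

The functions $P_c$ and $F_c$ depend only on the variables of $c$ and of its parents. We put $P=\prod_cP_c$ and $F=\bigwedge_cF_c$.

PVS give $P_c$, $F_c$, and $U$ in factored form, which affects neither answer.

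**Example.** *A traveler sees the weather and then chooses how to travel. We use optimistic possibilistic utility: $E_p=E_u=[0,1]$, both sums are $\max$, and both products are $\min$. A storm has plausibility $0.5$ and calm weather has plausibility $1$. The bus, the train, and the bicycle have utilities $0.6$, $0.8$, and $1$. The bicycle is unfeasible in a storm.*

## 3. Queries and Their Two Answers

### 3.1 Query Definition

**Definition 4.** A *query* divides $V$ into disjoint sets $S_0,\dots,S_k$, where $S_0\subseteq V_D$ is the set of free variables. Each $i\ge1$ is either a *decision step*, with $S_i\subseteq V_D$ and $\operatorname{op}_i\in\{\min,\max\}$, or an *environment step*, with $S_i\subseteq V_E$ and $\operatorname{op}_i=\oplus$.

The query must respect *causality*: if $x\in S_i$ and $y\in S_j$ have different types, and a directed path leads from the component of $x$ to that of $y$, then $i<j$.

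Put $L_i=S_0\cup\dots\cup S_i$. A *node* of depth $i$ is an assignment of $L_i$. *Roots* have depth $0$ and *leaves* have depth $k$. A node $A$ of depth $i-1$ is *at step $i$*, and its *children* are the nodes $A.a$ with $a\in dom(S_i)$.

### 3.2 Semantic Answer

For $X\subseteq V_D$, let $n(X)=\sum_X1\in E_p$. Since $1\preceq n(V_D)$, Equation 1 gives $n(V_D)$ an inverse $p_0$, which is necessarily unique. PVS call $p_0P$ the *completion* of $P$. The boolean completion of $F$ is $F$ itself. The marginals of the completions are

$$\mathcal P_i=\sum_{V- L_i}p_0P,\qquad \mathcal F_i=\bigvee_{V- L_i}F.$$

A node $A$ of depth $i$ is *feasible* if $\mathcal F_i(A)=t$, that is, if some leaf extending it satisfies $F$.

For a node $A$ at step $i$, the conditional plausibility of $a\in dom(S_i)$ is

$$q(A.a)=\mathcal P_i(A.a)\,/\,\mathcal P_{i-1}(A).$$

This quotient exists because $\mathcal P_{i-1}=\sum_{S_i}\mathcal P_i$. When $A$ is feasible, the conditional feasibility of $a$ is $\mathcal F_i(A.a)/t=\mathcal F_i(A.a)$.

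**Definition 5.** The *semantic value* of a feasible node is

$$Qs(A)=\begin{cases}U(A)&\text{at a leaf},\\[2pt] \operatorname{op}_i\,\{Qs(A.a): A.a\text{ feasible}\}&\text{at a decision step } i,\\[2pt] \bigoplus_{a:\,q(A.a)\neq0}\;q(A.a)\cdot Qs(A.a)&\text{at an environment step}.\end{cases}$$

The *semantic answer* maps a root $A$ to $Qs(A)$ if $A$ is feasible, and to $\Diamond$ otherwise.

A node is *visited* if this recursion reaches it from a feasible root. Lemma 1 will show that the recursion stays among feasible nodes, and that it never conditions on plausibility $0$ at a visited node. Thus the convention $0/0=0$ does not alter the answer defined by PVS.

### 3.3 Operational Answer

**Definition 6.** The *operational value* of a leaf $A$ is $Qo(A)=P(A)\cdot U(A)$ if $F(A)=t$, and $\Diamond$ otherwise. For a node $A$ at step $i$, $Qo(A)$ is obtained by applying $\operatorname{op}_i$ to the values $Qo(A.a)$ of all its children. The *operational answer* is the restriction of $Qo$ to the roots.

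### 3.4 Policies

**Definition 7.** A *policy* $\delta$ controls some of the decision steps. For each node $A$ at such a step, it selects a child $\delta(A)$, which must be feasible if $A$ is.

Define $Qs^\delta$ and $Qo^\delta$ as above, with the optimization at controlled nodes restricted to the selected child. The resulting functions on roots are the *semantic* and *operational values* of $\delta$. The policy is *optimal* for either definition if its value equals the corresponding answer.

For instance, an optimal policy controlling all the max steps secures the answer against the best opposition. The values of the empty policy are the two answers themselves.

## 4. From Node Weights to the Equivalence Theorem

### 4.1 Weights

Sum $P$ over the unassigned environment variables only:

$$W_i=\sum_{V_E- L_i}P.$$

**Lemma 1.**

*(a) $W_i$ depends only on $L_i$, so each node $A$ of depth $i$ has a weight $w(A)=W_i(A)$. A root has weight $1$, and a leaf $A$ has weight $P(A)$.*

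*(b) At a decision step, $w(A.a)=w(A)$.*

*(c) At an environment step, $w(A.a)=w(A)\,q(A.a)$, and $A.a$ is feasible iff $A$ is.*

*(d) A node $A$ of depth $i$ is visited iff it is feasible and $w(A)\ne0$. In that case $\mathcal P_i(A)\neq0$.*

### 4.2 Equivalence Theorem

**Theorem 1.** *For every query, policy $\delta$, and node $A$,*

$$Qo^\delta(A)=\begin{cases}w(A)\cdot Qs^\delta(A)&\text{if $A$ is feasible},\\ \Diamond&\text{otherwise}.\end{cases} \tag{3}$$

*Consequently, the semantic and operational answers are equal, every policy has the same value under both definitions, and the optimal policies are the same.*

Since all policy values agree, so does any other criterion expressed through them, such as being a saddle point.

**Example.** *The storm node has weight $0.5$ and semantic value $\max(0.6,0.8)=0.8$. Its operational value is $\max(0.5,0.5,\Diamond)=0.5$, which equals $\min(0.5,0.8)$.*

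### 4.3 Policies Recorded by Argmin and Argmax

PVS do not formally define optimality of a policy for a general query. In proving their Theorem 3, they judge policies by their values, as we have done. Elsewhere they record decision rules by argmin and argmax, which suggests a stricter reading.

**Definition 8.** A policy is *semantically greedy* if $Qs(\delta(A))=Qs(A)$ at every visited node that it controls. It is *operationally greedy* if $Qo(\delta(A))=Qo(A)$ at every node that it controls.

Under this reading, the claim that the two sets of policies are equal is false in general.

**Example.** *Take the bus in a storm and the bicycle otherwise. This policy is operationally greedy, since bus and train both have operational value $0.5$ in a storm. It is not semantically greedy, since $0.6<0.8$.*

This is the *drowning effect* of possibilistic decision theory (see Ben Amor, El Khalfi, Fargier, & Sabbadin, 2019). Equation 3 shows exactly what remains true.

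**Theorem 2.**

*(a) Every semantically greedy policy is operationally greedy. Every operationally greedy policy is optimal under both definitions.*

*(b) The two kinds of greedy policy coincide for all queries over a given structure iff $u\mapsto p\cdot u$ is injective whenever $0\prec p\prec1$.*

### 4.4 Back to Existing Frameworks

Theorems 1 and 2(a) cover all nine structures in Table 1 of PVS. The condition of Theorem 2(b) holds for probabilities and $\kappa$-rankings (rows 1, 2, and 5), and holds vacuously for booleans (rows 6 to 9). It fails for the two possibilistic structures (rows 3 and 4).

## 5. Gains and Costs

**Fewer intermediate results** The original proof, including the justification of the semantic definition, draws on Propositions 3, 5, and 6 of PVS, the normalization part of their Theorem 1(b), their Lemmas 1 and 2, and the seven items of their Proposition 8. Here one lemma and one induction suffice. We need no chain rule, no conditioning of controlled distributions, and no proof that conditionals are normalized. The original repeatedly separates the cases $p\prec p'$ and $p=p'$ to identify a quotient, and these case distinctions disappear too.

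**Weaker hypotheses** Lemma 1 and Theorem 1 hold for any plausibility structure with a division satisfying Equation 1. For example, take $[0,1]$ acting on itself, with sum $\max$ and the Łukasiewicz product $\max(0,p+p'-1)$. Axiom (C2) fails, since the product of $1/2$ with any $r\le1/2$ is $0$.

Equation 1 nevertheless holds with $0/p'=0$ and $p/p'=1-p'+p$ for $0<p\le p'$. At a visited node at an environment step, the largest quotient is $1$, so the conditionals form a normalized lottery. PVS ask for a semantics of the operational answer over non-conditionable structures, and this provides one in a particular case.

**What is not obtained** We do not settle that question for structures without division. Nor do we recover the conditional independence theory of PVS, which they use to build networks and which the equivalence does not require.

## 6. Conclusion

The operational value of a feasible node is its semantic value scaled by a weight. Scaling commutes with the three elimination operators, and roots have weight $1$. These facts give the equality of answers and of policy values. The rules recorded at individual nodes can differ only when scaling merges distinct utilities.

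## Appendix A. Notations

| *Here* | *In PVS* | *Meaning* |
|---|---|---|
| $p+p'$, $pp'$ | $\oplus_p$, $\otimes_p$ | Operations on plausibilities |
| $u\oplus v$, $p\cdot u$ | $\oplus_u$, $\otimes_{pu}$ | Expected utility operations |
| $P$, $F$, $U$ | $\otimes_pP_i$, $\wedge F_i$, $\otimes_uU_i$ | Global functions |
| $S_0$, $L_{i-1}$ | $V_{fr}$, $l(S_i)$ | Free and previously assigned variables |
| $\mathcal P_i$, $\mathcal F_i$ | $\mathcal P_{S_i,l(S_i)}$, $\mathcal F_{S_i,l(S_i)}$ | Marginals of the completions |
| $q$ | $\mathcal P_{S_i\mid l(S_i)}$ | Conditional plausibility |

## Appendix B. Proofs

**Lemma 1** (Weights)

*Proof.* (a) Call an environment component *relevant* if a directed path, possibly of length zero, leads from it to an environment component that meets $L_i$. An irrelevant environment component is disjoint from $L_i$, and its environment children are irrelevant.

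In $W_i$, sum out the irrelevant components, children before parents. When $c$ is reached, its variables occur only in $P_c$, so $\sum_cP_c=1$ removes that factor.

Only factors of relevant components remain. A decision variable occurring in one of them is an ancestor of an environment variable of $L_i$, so it belongs to $L_i$ by causality. Environment variables outside $L_i$ are summed out. Hence $W_i$ depends only on $L_i$. For $i=0$ no component is relevant, so $W_0=1$. Finally, $W_k=P$ by definition.

(b) At a decision step, $V_E-L_i=V_E-L_{i-1}$, so $W_i=W_{i-1}$.

(c) By (a), $\mathcal P_i=p_0\,n(V_D-L_i)\,W_i$. Put $n_i=n(V_D\cap L_i)$. Since $n_i\,p_0\,n(V_D-L_i)=p_0\,n(V_D)=1$, the element $n_i$ is invertible and

$$W_i=n_i\,\mathcal P_i. \tag{4}$$

At an environment step $n_i=n_{i-1}$, so Equation 1 gives

$$w(A.a)=n_i\,\mathcal P_i(A.a)=n_{i-1}\,\mathcal P_{i-1}(A)\,q(A.a)=w(A)\,q(A.a).$$

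Normalization and causality are symmetric in the two types of variables. The argument of (a), in the boolean semiring and with the types exchanged, therefore shows that $\bigvee_{V_D-L_i}F$ depends only on $L_i$. So this function equals $\mathcal F_i$. At an environment step $V_D-L_i=V_D-L_{i-1}$, whence $\mathcal F_i=\mathcal F_{i-1}$.

(d) By Equation 4, $w$ and $\mathcal P_i$ vanish at the same nodes of depth $i$. By Equation 1, it follows that $q(A.a)=0$ iff $w(A.a)=0$.

Call a node *live* if it is feasible and has nonzero weight. By (b) and (c), the recursion passes from a live node to exactly its live children, and the parent of a live node is live. The live roots are the feasible roots, so the live nodes are the visited nodes. □

**Theorem 1** (Equivalence)

*Proof.* If $A$ is unfeasible, every leaf extending it has operational value $\Diamond$, so $Qo^\delta(A)=\Diamond$. For feasible $A$, we argue by induction from the leaves. At a leaf, both sides of Equation 3 equal $P(A)\cdot U(A)$.

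At a decision step with operator $\operatorname{op}$, let $C$ be the nonempty set of feasible children allowed by $\delta$. Unfeasible children contribute the identity $\Diamond$. By Lemma 1(b) and Equation 2,

$$Qo^\delta(A)=\operatorname*{op}_{B\in C}\,w(A)\cdot Qs^\delta(B)=w(A)\cdot Qs^\delta(A).$$

At an environment step, all children are feasible. By Lemma 1(c) and Equation 2,

$$Qo^\delta(A)=\bigoplus_a\big(w(A)\,q(A.a)\big)\cdot Qs^\delta(A.a)=w(A)\cdot\bigoplus_a q(A.a)\cdot Qs^\delta(A.a).$$

Terms with $q(A.a)=0$ equal $0_u$, so the last sum is $Qs^\delta(A)$. This proves Equation 3.

Roots have weight $1$, so the two values of each policy agree. The empty policy gives the equality of the answers. A policy therefore attains one answer iff it attains the other. □

**Theorem 2** (Greedy policies)

*Proof.* Let $A$ be a controlled node. If $A$ is not visited, then $Qo(\delta(A))=Qo(A)$ automatically. Indeed, by Lemma 1 and Equation 3, both sides are $\Diamond$ if $A$ is unfeasible, and both are $0_u$ if $A$ is feasible with weight $0$. If $A$ is visited, the equality $Qo(\delta(A))=Qo(A)$ reads

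$$w(A)\cdot Qs(\delta(A))=w(A)\cdot Qs(A). \tag{5}$$

(a) A semantically greedy policy satisfies Equation 5, so it is operationally greedy. For an operationally greedy policy, induction from the leaves gives $Qo^\delta=Qo$. By Theorem 1, it is optimal under both definitions.

(b) Each $W_i$ either equals $W_{i-1}$ or is a term of $W_{i-1}=\sum_{S_i}W_i$. Hence $0\prec w(A)\preceq1$ at every visited node. Under the injectivity condition, $w(A)$ can be cancelled in Equation 5, so the two notions coincide.

Conversely, suppose that $0\prec p\prec1$, $u\prec v$, and $p\cdot u=p\cdot v$. By (C3), choose $p'$ with $p+p'=1$. Take a network with no arcs and two variables:

- an environment variable $x\in\{0,1\}$, with respective plausibilities $p,p'$;
- an unconstrained decision variable $d\in\{0,1\}$, with respective utilities $u,v$.

Let the query observe $x$ and then maximize over $d$. The rule $d=x$ is operationally greedy, because $p\cdot u=p\cdot v$ and $p'\cdot u\preceq p'\cdot v$. At the visited node $x=0$ it selects $u$ rather than $v$, so it is not semantically greedy. □
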